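# The exact price of computation in sublinear expectation linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sublinear expectation regression the error has a convex family of distributions. When it is independent of the covariates only in Peng's sense, the distribution in force may depend on the current covariate and on the whole past. This paper determines how accurately the coefficients of such a model can be computed in high dimension, for Gaussian covariates, arbitrary sparsity and an essentially arbitrary family. First, the coefficients are shown to be consistently estimable without any block structure. Then a sequence of constants $\delta_k$ is attached to the sublinear expectation, where $k$ measures the sample size. One polynomial-time estimator, which does not know the family, has limiting error at most $\delta_k$. No statistical query algorithm does better, and a matching bound holds for low-degree tests. Finally, for errors with mean in $[\underline\mu,\overline\mu]$ and variance in $[\underline\sigma^2,\overline\sigma^2]$, we prove that $\delta_k=0$ if either interval is a point, and that otherwise $\delta_k\sim(\overline\mu-\underline\mu)/\sqrt{8k}$. Each uncertainty alone is therefore harmless, while the two together defeat these algorithms at every polynomial sample size.

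*Key words:* Sublinear expectation, $G$-normal, linear regression, mean-variance uncertainty, sparsity, statistical queries.

## 1 Introduction

A single error distribution is hard to defend when data come from a changing environment. The theory of sublinear expectation (Peng 2019) replaces it by a family of distributions, so that the mean and variance of the error range over intervals. Lin, Shi, Wang and Yang (2013) introduced linear regression in this framework. They took the error to be independent of the covariates in the weak sense proper to sublinear expectation, and showed that the coefficients remain identifiable under mean-uncertainty. They also proposed mini-max estimators, with Lasso versions for high-dimensional models.

Their estimation theory needs more than their model provides. The sample must split into long blocks, inside which the errors are treated as identically distributed and classically independent of the covariates. Lin et al. (2016, 2017) and Yang and Yao (2023) also assume a finite family or a block structure. Li and Yang (2026) dispense with knowledge of the blocks, and leave regression under nonlinear independence as an open direction. Under nonlinear independence the error distribution may change at every observation, in response to the covariate just drawn. It has thus remained unknown whether the identifiable coefficients can be recovered from data, and whether a feasible computation can do so in high dimension.

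The closest results come from outside nonlinear expectation. For a fixed Gaussian single-index model, Damian, Pillaud-Vivien, Lee and Bruna (2024) characterized the sample size needed by efficient methods through a "generative exponent". Their lower bound builds on Diakonikolas, Kane and Stewart (2017). Chen et al. (2025) treated sparse directions, and Damian, Lee and Bruna (2025) treated several indices. These works assume independent observations and a response that depends on a few directions only. Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtained optimal statistical rates and computational barriers for regression with covariate-dependent outliers in the response. Verchand et al. (2026) found such barriers for missing data. Each of these two works concerns a particular contamination model. To our knowledge, the exact limiting error of efficient methods has not been determined for general error families, nor for mean-variance uncertainty.

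The main contribution of this paper is to determine that error. Let $p$ be the dimension, $s$ the sparsity and $n$ the sample size. Let $k$ be the integer for which $n$ lies between the $k$th and $(k+1)$th powers of $\min(s,\sqrt p)$. We define a constant $\delta_k$ by a moment problem for two real random variables, and prove the following.

- Without computational restrictions, the error is $O(1/\sqrt{\log p})$.
- A polynomial-time estimator has error at most $\delta_k+o(1)$, simultaneously for all sublinear expectations satisfying a quantile bound. Statistical query algorithms have error at least $\delta_k-o(1)$.
- Under mean-variance uncertainty, $\delta_k>0$ exactly when both uncertainties are present. Its asymptotic value is explicit and does not depend on the size of the variance-uncertainty.

The computational lower bounds are unconditional within the query and low-degree models. They are not claimed for arbitrary algorithms.

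Section 2 defines the model and the constants $\delta_k$. The estimator and the lower bounds are given in Section 3. Section 4 treats mean-variance uncertainty. The definition of sublinear expectation and all proofs are in the Appendix.

## 2 Sublinear expectation regression

### 2.1 Model

We consider
$$Y_i=\beta'{\bf x}_i+\varepsilon_i,\qquad {\bf x}_i\sim N(0,I_p),\qquad i=1,\dots,n. \tag{2.1}$$
The error has a sublinear distribution
$$\mathbb E[g(\varepsilon)]=\max_{P\in\mathcal P}\int g\,dP,$$
where $\mathcal P$ is a convex, weakly compact set of laws on $[-\infty,\infty]$ that does not depend on $p$. Infinite values are admitted only to cover unbounded outliers. The sole assumption on $\mathcal P$ is the following.

*C1.* There is a finite $C_0$ such that $a_0:=\sup_{P\in\mathcal P}P(|\varepsilon|>C_0)<1/2$.

It holds for every tight family, and for the gross-error model of Huber (1981) with contamination below $1/2$.

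Each $\varepsilon_i$ is independent of ${\bf x}_i$ and of the past in Peng's sense. In classical terms, the data follow an unknown *scenario*. This is a probability law under which ${\bf x}_i$ is independent of the past $\mathcal F_{i-1}$, and the conditional law of $\varepsilon_i$ given $(\mathcal F_{i-1},{\bf x}_i)$ belongs to $\mathcal P$. A scenario is *stationary* if the pairs $({\bf x}_i,\varepsilon_i)$ are i.i.d.

The parameter set is
$$\Theta=\{\beta:\ |\beta|\le B,\ \beta\text{ has at most }s\text{ nonzero entries}\},$$
where $|\cdot|$ is the Euclidean norm and $B>0$ is fixed. We write $\mathbb V(A)$ for the supremum of the probability of $A$ over $\beta\in\Theta$ and all scenarios. Limits are taken as $p\to\infty$ in the following regime.

*C2.* $s=\lfloor p^\gamma\rfloor$ and $n=\lfloor p^\alpha\rfloor$, where $0<\gamma\le1$, $\alpha>\gamma$, and $\alpha/\min(\gamma,1/2)$ is not an integer.

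Let $k\ge1$ be the integer part of this ratio, and put $d=\min(s,\sqrt p)$. Then for some $c_0>0$ and all large $p$,
$$p^{c_0}\max(s,d^k)\le n\le p^{-c_0}d^{k+1}. \tag{2.2}$$
The case $\gamma=1$ imposes no sparsity. The case $\alpha<1$ has more variables than observations.

### 2.2 Identifiability from data

The error matters least where a covariate is extreme, an idea known as identification at infinity (Chamberlain 1986). Define $L$ by $P(|N(0,1)|>L)=(s/n)^{1/4}$. For a unit vector $u$ and a batch of observations, define the *tail slope*
$$\hat S(u)=\operatorname{median}\{Y_i/u'{\bf x}_i:\ |u'{\bf x}_i|>L\},$$
with the value $0$ if the set is empty.

**Proposition 2.1** *Assume C2.*

*(1) Under C1 there are an estimator $\tilde\beta$ and a constant $C$ such that $\mathbb V(|\tilde\beta-\beta|>C/\sqrt{\log p})\to0$.*

*(2) Suppose that $\mathcal P$ contains $N(m,\sigma^2)$ for some $\sigma$ and all $m\in[\mu_0-\mu,\mu_0+\mu]$, where $\mu>0$. Then every estimator satisfies $\mathbb V(|\hat\beta-\beta|\ge\mu/\sqrt{2\log n})\ge1/2-o(1)$.*

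**Remark 2.1** The estimator in (1) compares exponentially many tail slopes. Least squares is no substitute for it. In the setting of (2), let $v$ be a unit vector and let $\varepsilon$ given ${\bf x}$ be $N(\mu_0+\mu\operatorname{sign}(v'{\bf x}),\sigma^2)$. Then $E[{\bf x}Y]=\beta+\sqrt{2/\pi}\,\mu v$. This scenario is stationary, so the blockwise mini-max criterion has the same biased population minimizer.

### 2.3 Hidden coefficients

Let $H_j$ be the monic Hermite polynomials, which are orthogonal for the standard normal density $\phi$. Call the law of a pair $(t,e)$ *admissible* if $t\sim N(0,1)$ and the conditional law of $e$ given $t$ belongs to $\mathcal P$.

A number $\delta\ge0$ is *hidden to order $k$* if some admissible law satisfies
$$E[H_j(t)\mid \delta t+e]=0,\qquad j=1,\dots,k. \tag{2.3}$$
In words, the first $k$ moments of the covariate carry no trace of the response. In the terminology of Damian et al. (2024), the generative exponent exceeds $k$. Define
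$$\delta_k=\sup\{\delta\ge0:\ \delta\text{ is hidden to order }k\}.$$

**Proposition 2.2** *Under C1, $\infty>\delta_1\ge\delta_2\ge\dots\ge0$, and $\delta_k$ is hidden to order $k$.*

From now on we assume $B\ge\delta_1$.

## 3 Estimation and prediction

Our estimator repeatedly finds a few directions along which the current residual is informative, and corrects the estimate there by tail slopes. Put
$$M=\lceil\log\log p\rceil,\qquad \psi_l(y)=\cos\{l(\arctan y+\pi/2)\},$$
$$\mathcal C=\{b:\ |b|\le B,\ \|b\|_1\le B\sqrt s\}\supset\Theta .$$
Split the sample into $2M$ consecutive batches of size $n_0=\lfloor n/(2M)\rfloor$. Start from $\beta^\circ=0$ and perform $M$ rounds, each using the next two batches.

**Step 1.** On the first batch, for each $j\le k$, draw independent $\xi_{i1},\dots,\xi_{ij}\sim N(0,I_p)$ with average $\bar\xi_i$. Set $z_{ia}={\bf x}_i/\sqrt j+\xi_{ia}-\bar\xi_i$ for $a\le j$. For each $l\le M$ form
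$$Z_i=\psi_l(Y_i-{\beta^\circ}'{\bf x}_i)\,z_{i1}\otimes\dots\otimes z_{ij},\qquad T=n_0^{-1}\sum_iZ_i .$$
Compute a tensor $Q=Q_{jl}$ as follows.

- (a) If $\gamma\le1/2$ or $k=1$, delete the entries of $T$ whose modulus is below $s^{-j/2}/M$.
- (b) Otherwise, if $j$ is even or $j=1$, view $T$ as a $p^{\lceil j/2\rceil}\times p^{\lfloor j/2\rfloor}$ matrix and delete its singular values below $1/M$.
- (c) Otherwise $j=2r+1\ge3$. View a tensor $S$ of order $j$ as a list of $p^r\times p^r$ matrices $S^{(1)},\dots,S^{(p)}$, indexed by its last coordinate. Using Kronecker products, put $S\boxtimes\tilde S=\sum_aS^{(a)}\otimes\tilde S^{(a)}$. Delete the singular values below $1/M$ of the matrix
$$\hat U=n_0^{-2}\sum_{i\ne i'}Z_i\boxtimes Z_{i'},$$
and view the result as a tensor of order $4r$.

**Step 2.** Reshape each $Q_{jl}$ into a matrix with $p$ rows. Let $V$ be the span of all left singular vectors whose singular values exceed $1/M$.

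**Step 3.** Take an orthonormal basis $\{u_a\}$ of $V$, and compute its tail slopes on the second batch. Replace $\beta^\circ$ by the Euclidean projection onto $\mathcal C$ of
$$\beta^\circ+\sum_a\{\hat S(u_a)-u_a'\beta^\circ\}u_a .$$

Denote the final value by $\hat\beta$. The procedure runs in time polynomial in $p$ and does not use $\mathcal P$.

To state the results we recall the statistical query model of Feldman et al. (2017). In a stationary scenario, an algorithm submits functions $f({\bf x},Y)$ with values in $[0,1]$, chosen adaptively. The oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q=Ef$. This is the accuracy of an average of $n$ observations.

**Theorem 3.1** *Under C1 and C2, for every $\eta>0$,*
$$\mathbb V(|\hat\beta-\beta|>\delta_k+\eta)\to0 .$$
*If $\gamma\le1/2$ or $k=1$, the same error is achieved in stationary scenarios with polynomially many queries to $\mathrm{VSTAT}(n)$.*

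The next theorem shows that the constant cannot be lowered.

**Theorem 3.2** *Under C1 and C2 there is $c>0$ with the following properties.*

*(1) Let a possibly randomized algorithm make at most $\exp(p^c)$ queries to $\mathrm{VSTAT}(n)$. There are $\beta\in\Theta$, a stationary scenario and a valid oracle for which its error is at least $\delta_k-o(1)$ with probability $1-o(1)$.*

*(2) There is a mixture of stationary scenarios with $\beta\in\Theta$ and $|\beta|=\delta_k$, with expectation $E_1$, such that*
$$|E_1f-E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$$
*uniformly over all polynomials $f$ of degree at most $p^c$ in $({\bf x}_1,\dots,{\bf x}_n)$ whose coefficients are bounded functions of $(Y_1,\dots,Y_n)$. The subscript $0$ refers to responses with the same law that are independent of the covariates.*

**Remark 3.1**

(1) For $\gamma\le1/2$ or $k=1$, the two theorems determine the minimax error of query algorithms exactly. In the remaining case our estimator is spectral and uses the observations themselves. It then attains the query bound and the low-degree threshold (see Hopkins 2018 for the low-degree method).

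(2) The upper bound covers error laws that depend on all coordinates of ${\bf x}$ and react to the past. The lower bound uses stationary laws that depend on one direction. Neither this extra freedom nor ignorance of $\mathcal P$ increases the limiting error.

(3) Extracting a subspace from low-degree Hermite coefficients follows Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2021). The vectors $z_{ia}$ are Gaussian clones as in Brennan, Bresler and Huleihel (2018). The matrix in (c) comes from Hopkins, Shi and Steurer (2015). A difficulty special to our model is that the signal tensor is random and may be aligned with the noise. Inequality (A.5) handles this.

## 4 Mean-variance uncertainty

Write
$$\mu_0=\frac{\overline\mu+\underline\mu}2,\qquad \mu=\frac{\overline\mu-\underline\mu}2,\qquad \tau^2=\overline\sigma^2-\underline\sigma^2 .$$
We write $\varepsilon\sim N([\underline\mu,\overline\mu]\times[\underline\sigma^2,\overline\sigma^2])$ when the following condition holds.

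*C3.* $\mathcal P$ contains $N(m,v)$ for all $(m,v)\in[\underline\mu,\overline\mu]\times[\underline\sigma^2,\overline\sigma^2]$. Every $P\in\mathcal P$ lives on $\mathbb R$ and satisfies, for all real $\lambda$,
$$-\mu|\lambda|+\tfrac12\underline\sigma^2\lambda^2\le\log\int e^{\lambda(y-\mu_0)}P(dy)\le\mu|\lambda|+\tfrac12\overline\sigma^2\lambda^2 .$$

Condition C3 implies C1. It covers the mixtures of these normal laws, which are the errors simulated by Lin et al. (2013). It also covers Peng's $G$-distributions, and sums of a maximal and a $G$-normal variable. Indeed, these are represented by a drift in $[\underline\mu,\overline\mu]$ plus a stochastic integral with volatility in $[\underline\sigma,\overline\sigma]$, so the exponential martingale gives the two bounds.

**Theorem 4.1** *Under C3, $\delta_k\le\min\{\sqrt{2/\pi}\,\mu,\ \tau\}$ for every $k$. If $\mu>0$ and $\tau>0$, then $\delta_k>0$ for every $k$, and*
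$$\lim_{k\to\infty}\sqrt{2k}\,\delta_k=\mu .$$

Together with the preceding sections, this gives a dichotomy.

**Corollary 4.1** *Assume C2 and C3.*

*(1) If $\underline\mu=\overline\mu$ or $\underline\sigma=\overline\sigma$, the polynomial-time estimator $\hat\beta$ is consistent, uniformly over all scenarios.*

*(2) Otherwise the optimal rate of estimation is $1/\sqrt{\log p}$, but no algorithm with polynomially many queries is consistent, whatever the exponent $\alpha$. The limiting error $\delta_k$ of Theorems 3.1 and 3.2 satisfies*
$$\delta_k\sim\frac{\overline\mu-\underline\mu}{2}\sqrt{\frac{\min(\gamma,1/2)}{2\alpha}}\qquad(\alpha\to\infty).$$

**Remark 4.1**

(1) The limit in Theorem 4.1 is discontinuous at $\tau=0$. An arbitrarily small variance-uncertainty has the same first-order effect as a large one.

(2) The results carry over to mini-max prediction. For the family of normal mixtures and a fixed vector $\beta^\circ$ with $\Delta=|\beta^\circ-\beta|$,
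$$\mathbb E[(Y-{\beta^\circ}'{\bf x}-\mu_0)^2]=\overline\sigma^2+\mu^2+2\sqrt{2/\pi}\,\mu\Delta+\Delta^2 .$$
The excess risk corresponding to $\delta_k$ is therefore $2\sqrt{2/\pi}\,\mu\delta_k+\delta_k^2$.

## 5 Appendix

### 5.1 Definition of sublinear expectation

A sublinear expectation is a monotone, constant preserving, subadditive and positively homogeneous functional. On $C[-\infty,\infty]$ it is the maximum of the linear expectations that it dominates. These form the set $\mathcal P$, and every convex weakly compact set arises in this way.

The variable $\varepsilon$ is independent of $X$ if $\mathbb E[g(X,\varepsilon)]=\mathbb E[\mathbb E[g(x,\varepsilon)]_{x=X}]$ for all test functions $g$ (Peng 2019). The inner maximum is taken after $X$ has been observed. Iterating this identity gives the supremum over the scenarios of Section 2.1.

### 5.2 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

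**Lemma A.1** *Assume C1 and C2. Consider a batch of at least $n_0$ observations and a unit vector $u$ determined before the batch. Then $|\hat S(u)-\beta'u|\le C/\sqrt{\log p}$, except with probability at most $\exp(-sp^{c_0/3})$, for large $p$.*

**Proof.** Put $t_i=u'{\bf x}_i$ and $\Lambda=(s/n)^{1/4}$. The difference $Y_i-(\beta'u)t_i$ is the sum of $\varepsilon_i$ and a centered normal variable of variance at most $B^2$. The latter is independent of $t_i$ given $\mathcal F_{i-1}$. By C1 there are $C_1,a_1>0$ such that the event
$$J_i=\{|Y_i-(\beta'u)t_i|\le C_1\}$$
has probability at least $1/2+a_1$ given $(\mathcal F_{i-1},t_i)$.

The variables $1\{|t_i|>L\}(1_{J_i}-1/2)$ lie in $[-1/2,1/2]$ and have conditional means at least $a_1\Lambda$. By Azuma's inequality their sum is positive, except with probability at most $\exp(-2a_1^2\Lambda^2n_0)\le\exp(-sp^{c_0/3})$.

When the sum is positive, more than half of the ratios defining $\hat S(u)$ are within $C_1/L$ of $\beta'u$. So is their median. Finally, $L^2\sim\frac12\log(n/s)$. $\Box$

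**Proof of Proposition 2.1** (1) Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $\min(2s,p)$. Their union $\mathcal U$ can be chosen with at most $(5p)^{2s}$ points, and $|b|\le2\max_{u\in\mathcal U}|u'b|$ for $b\in\Theta-\Theta$.

Let $\tilde\beta$ minimize $\max_{u\in\mathcal U}|\hat S(u)-u'\tilde\beta|$ over $\Theta$. Then
$$|\tilde\beta-\beta|\le4\max_{u\in\mathcal U}|\hat S(u)-u'\beta|,$$
and Lemma A.1 with a union bound gives the claim.

(2) Take $\beta=\pm(\mu/\sqrt{2\log n},0,\dots,0)'$. Let $\varepsilon$ given ${\bf x}$ be $N(\mu_0-\beta'{\bf x},\sigma^2)$ if $|\beta'{\bf x}|\le\mu$, and $N(\mu_0,\sigma^2)$ otherwise. With probability tending to one, all first coordinates of the covariates have modulus at most $\sqrt{2\log n}$. On this event the two laws of the data coincide. $\Box$

**Proof of Proposition 2.2** Zero is hidden, by taking $e$ independent of $t$. Monotonicity is clear. If $\delta>0$ is hidden to order one, then
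$$0=E[t\operatorname{sign}(\delta t+e)]\ge(1-2a_0)E[|t|;|t|>C_0/\delta]-C_0/\delta ,$$
which bounds $\delta$.

A law with $t\sim N(0,1)$ is admissible if and only if
$$E[f(t)g(e)]\le E[f(t)]\,\mathbb E[g(\varepsilon)]$$
for all bounded continuous $f\ge0$ and all $g\in C[-\infty,\infty]$. This holds because countably many $g$ suffice to describe $\mathcal P$. Hence the admissible laws form a convex, weakly compact set. Define
$$I_{jl}(\delta,\nu)=\int\psi_l(\delta t+e)H_j(t)\,d\nu(t,e).$$
This is jointly continuous in $\delta$ and the admissible law $\nu$, since the law of $t$ is fixed. The $\psi_l$ and the constants span a dense subspace of $C[-\infty,\infty]$. So (2.3) is equivalent to $I_{jl}(\delta,\nu)=0$ for all $j\le k$ and $l\ge1$, and compactness shows that $\delta_k$ is hidden. $\Box$

The same compactness gives the following fact. For each $\eta>0$ there are $M_0$ and $\zeta>0$ such that
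$$\max_{j\le k,\ l\le M_0}|I_{jl}(\delta,\nu)|\ge\zeta\quad\text{for all admissible }\nu\text{ and all }\delta\in[\delta_k+\eta,2B]. \tag{A.1}$$

We next analyze Step 1. Enlarge $\mathcal F_i$ to include the auxiliary vectors $\xi$ up to time $i$. Given $\mathcal F_{i-1}$, the vectors $z_{i1},\dots,z_{ij}$ are independent $N(0,I_p)$, as their covariances show. Number the batch $1,\dots,n_0$ and put
$$A_i=E[Z_i\mid\mathcal F_{i-1}],\qquad \bar A=n_0^{-1}\sum_iA_i,\qquad D_i=Z_i-A_i,\qquad S_i=\sum_{i'\le i}D_{i'},\qquad S=S_{n_0}.$$
The entries of $z_{i1}\otimes\dots\otimes z_{ij}$ are orthonormal and $|\psi_l|\le1$. Bessel's inequality therefore gives $\|A_i\|_F\le1$ and $\|\bar A\|_F\le1$, where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma A.2** *Let $o$ be the order of $Q$. Uniformly over $\beta$ and scenarios, with probability at least $1-C/p$, we have $\|Q\|_F\le2$ and*
$$\langle\bar A,b^{\otimes j}\rangle^2\le C\big(|\langle Q,b^{\otimes o}\rangle|+1/M\big)\qquad\text{for all }b\in\mathcal C-\mathcal C .$$

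**Proof.** Write $X\prec y$ if $(E|X|^q)^{1/q}\le C_{q,\epsilon}\,p^\epsilon y$ for all $q\ge2$ and $\epsilon>0$, uniformly in the scenario and in all indices. This relation is preserved by products, by conditional expectations, and by maxima of polynomially many variables. Let $\|\cdot\|$ be the operator norm.

We use the noncommutative Burkholder inequality of Junge and Xu (2003). For matrix martingale differences $X_i$ and the Schatten norm of order $q\ge2$, it states that $E\|\sum X_i\|_q^q$ is at most a constant $C_q$ times
$$\sum E\|X_i\|_q^q+E\Big\|\Big(\sum E_{i-1}X_iX_i'\Big)^{1/2}\Big\|_q^q+E\Big\|\Big(\sum E_{i-1}X_i'X_i\Big)^{1/2}\Big\|_q^q .$$
Suppose that the number and the dimensions of the $X_i$ are polynomial in $p$. Taking $q$ large gives
$$\|X_i\|\prec y_1,\quad \Big\|\sum E_{i-1}X_iX_i'\Big\|+\Big\|\sum E_{i-1}X_i'X_i\Big\|\prec y_2^2\quad\Longrightarrow\quad\Big\|\sum X_i\Big\|\prec y_1+y_2 . \tag{A.2}$$
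Centering does not increase conditional second moment matrices, so the hypotheses may be checked before centering.

We also use an elementary property of thresholding. Suppose that an array is within $\lambda/2$ of a target of Frobenius norm at most one, either entrywise or in operator norm. Delete its entries, or respectively its singular values, below $\lambda$. The result is within $3\lambda/2$ of the target in the same norm. It has Frobenius norm at most $2$, because each retained value is at most twice the corresponding value of the target. For singular values this follows from Weyl's inequality.

*Case (a).* By (A.2) and (2.2), the entries of $T-\bar A$ are $\prec n^{-1/2}\le p^{-c_0/2}s^{-j/2}$. Apply the thresholding property and the bound $\|b\|_1\le2B\sqrt s$. This gives $|\langle Q-\bar A,b^{\otimes j}\rangle|\le C/M$. The claim follows because $|\langle\bar A,b^{\otimes j}\rangle|\le(2B)^j$.

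*Case (b).* Put $N=p^{\lceil j/2\rceil}$. Since $k\ge2$ and $d=\sqrt p$, we have $N\le p^{-c_0}n$. Moreover $\|Z_i\|\prec N$, and both conditional second moment matrices of $Z_i$ are at most $NI$. Hence $\|T-\bar A\|\prec\sqrt{N/n}$, and we conclude as in (a).

*Case (c).* Put $N=p^r$, so that $p\le N$ and $N\sqrt p\le p^{-c_0}n$. Write $Z_i=\psi\,f_i\otimes g_i\otimes h_i$, where $|\psi|\le1$. Here $f_i,g_i\in\mathbb R^N$ and $h_i\in\mathbb R^p$ are conditionally independent, with identity second moment matrices.

Viewed as an $N\times Np$ matrix, $Z_i$ has norm $\prec N\sqrt p$ and second moment matrices at most $NpI$. Apply (A.2) with the rows indexed by the first factor, and then by the second. We obtain
$$\Big\|\sum_aS_i^{(a)}S_i^{(a)\prime}\Big\|+\Big\|\sum_aS_i^{(a)\prime}S_i^{(a)}\Big\|\prec nNp. \tag{A.3}$$

Next, $S_{i-1}\boxtimes Z_i=\psi\,(\sum_ah_{ia}S_{i-1}^{(a)})\otimes f_ig_i'$. By (A.3), and (A.2) applied to the sum over $a$, its norm is $\prec N\sqrt{nNp}$. Its conditional second moment matrices are at most $N$ times the matrices in (A.3), tensored with $I$. The same bounds hold for $Z_i\boxtimes S_{i-1}$. Since $N\le n$, (A.2) gives
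$$W:=\sum_i(S_{i-1}\boxtimes D_i+D_i\boxtimes S_{i-1})=S\boxtimes S-\sum_iD_i\boxtimes D_i,\qquad \|W\|\prec nN\sqrt p .$$

Define $\|S\|_*^2=\sup\sum_a(y'S^{(a)}\tilde y)^2$, the supremum being over unit vectors $y,\tilde y$. Evaluating the last identity between $y\otimes y$ and $\tilde y\otimes\tilde y$ gives
$$\|S\|_*^2\le\|W\|+2n+2\max_i|h_i|^2\,\Big\|\sum_i(f_i\otimes g_i)(f_i\otimes g_i)'\Big\| .$$
The vector $F=f_i\otimes g_i$ satisfies $EFF'=I$, $E|F|^2FF'\preceq CN^2I$ and $|F|^2\prec N^2$. By (A.2), the last norm is $\prec n+N^2$. Therefore
$$\frac{\|S\|_*^2}{n^2}\prec\frac{N\sqrt p}n+\frac pn+\frac{N^2p}{n^2}\le3p^{-c_0}. \tag{A.4}$$

The tensor $\bar A$ depends on the noise $S$, so we need a deterministic bound for the cross terms. Let $X,\tilde X$ be $N\times N$ matrices of unit Frobenius norm. Summing over pairs of rows of $X$ and $\tilde X$ gives $\sum_a\|XS^{(a)}\tilde X'\|_F^2\le\|S\|_*^2$. The bilinear form of $\bar A\boxtimes S$ at $(X,\tilde X)$ is $\sum_a\langle\bar A^{(a)},XS^{(a)}\tilde X'\rangle$. By the Cauchy–Schwarz inequality,
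$$\|\bar A\boxtimes S\|=\|S\boxtimes\bar A\|\le\|\bar A\|_F\|S\|_* . \tag{A.5}$$

Put $U=\bar A\boxtimes\bar A$. Since $\|S\boxtimes\tilde S\|_F\le\|S\|_F\|\tilde S\|_F$ for all tensors, we have $\|U\|_F\le1$. Furthermore,
$$\hat U-U=\frac{\bar A\boxtimes S+S\boxtimes\bar A}{n_0}+\frac W{n_0^2}+\frac1{n_0^2}\sum_i(D_i\boxtimes D_i-Z_i\boxtimes Z_i).$$
Each summand in the last term has norm at most $2\|Z_i\|_F+1\prec N\sqrt p$. With (A.4) and (A.5), this yields $\|\hat U-U\|\prec p^{-c_0/2}$.

Thresholding now gives $\|Q\|_F\le2$ and $\|Q-U\|\le3/(2M)$ with the required probability. Finally, by the Cauchy–Schwarz inequality,
$$\langle\bar A,b^{\otimes j}\rangle^2\le|b|^2\sum_a\big(b^{\otimes r\prime}\bar A^{(a)}b^{\otimes r}\big)^2=|b|^2\langle U,b^{\otimes4r}\rangle .\qquad\Box$$

**Proof of Theorem 3.1** With probability tending to one uniformly, Lemmas A.1 and A.2 hold for all tail slopes and all tensors in all rounds. We work on this event.

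In a given round write $b=\beta-\beta^\circ$, and let $b^+$ be its next value. Each $Q_{jl}$ has at most $4M^2$ singular values above $1/M$, so $\dim V\le4kM^3$. Let $P_V$ be the orthogonal projection onto $V$. Projection onto $\mathcal C$ does not increase the distance to $\beta$, and hence
$$|b^+|^2\le|b|^2-|P_Vb|^2+CM^3/\log p .$$
Note that $M^4/\log p\to0$. Summing over the rounds, we find a round in which
$$|P_Vb|^2\le(B^2+1)/M\qquad\text{and}\qquad|\hat\beta-\beta|^2\le|b|^2+o(1).$$

In that round, the definition of $V$ gives
$$|\langle Q_{jl},b^{\otimes o}\rangle|\le|b|^{o-1}\big(2|P_Vb|+|b|/M\big)\le CM^{-1/2}.$$
By Lemma A.2, $|\langle\bar A,b^{\otimes j}\rangle|\le CM^{-1/4}$ for all $j\le k$ and $l\le M$.

Suppose $b\ne0$, and put $u=b/|b|$ and $t_i=u'{\bf x}_i$. The variables $u'z_{ia}$ are independent standard normals with sum $\sqrt j\,t_i$. Their product lies in the $j$th Gaussian chaos, and projecting it on $H_j(t_i)$ gives
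$$E\Big[\prod_{a\le j}u'z_{ia}\ \Big|\ \mathcal F_{i-1},{\bf x}_i,\varepsilon_i\Big]=j^{-j/2}H_j(t_i).$$
The residual equals $|b|t_i+\varepsilon_i$. Let $\nu$ be the average over the batch of the conditional laws of $(t_i,\varepsilon_i)$ given $\mathcal F_{i-1}$. Each of these laws is admissible, so $\nu$ is admissible, and
$$\langle\bar A,b^{\otimes j}\rangle=j^{-j/2}|b|^jI_{jl}(|b|,\nu).$$
For large $p$, (A.1) therefore excludes $|b|\ge\delta_k+\eta/2$. This proves the first assertion.

For the second assertion only case (a) occurs. Each entry of $\bar A$ is the expectation of a function of $({\bf x},Y)$, obtained by averaging over $\xi$, whose moments are all bounded. Clip this function at $\pm p^{c_0/8}$. One query then gives the entry with error $O(p^{c_0/8}n^{-1/2})=o(s^{-j/2}/M)$.

For the slopes, consider $E[1\{|t|>L\}(1\{Y/t\le y\}-1/2)]$ with $t=u'{\bf x}$. By the proof of Lemma A.1, it is at least $a_1\Lambda$ for $y\ge\beta'u+C_1/L$, and at most $-a_1\Lambda$ for $y<\beta'u-C_1/L$. Since $\Lambda\gg n^{-1/2}$, bisection locates $\beta'u$ within $2C_1/L$ with $O(\log p)$ queries. The rest of the proof is unchanged. $\Box$

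**Proof of Theorem 3.2** We adapt the argument of Damian et al. (2024) to a continuous sparse prior. Take an admissible law that hides $\delta_k$. For a unit vector $v$, let $P_v$ be the law of $({\bf x},Y)$ with $\beta=\delta_kv$, in which $\varepsilon$ given ${\bf x}$ has the law of $e$ given $t=v'{\bf x}$. The law of $Y$ does not depend on $v$. Let $P_0$ be the product of the two marginals. Let $\pi$ be the uniform law on the unit sphere of a uniformly chosen set of $s$ coordinates.

*Overlaps.* Let $v,w$ be independent with law $\pi$, and put $\rho=v'w$. Choose $\epsilon>0$ with $3\epsilon(k+1)<c_0$, and put $\rho_0=p^{3\epsilon}/d$. Then $n\rho_0^{k+1}\to0$ by (2.2).

Given $w$ and the support $J$ of $v$, the variable $\rho$ is distributed as $|w_J|u_1$, where $u$ is uniform on the unit sphere of $\mathbb R^s$. Each of $|u_1|$ and the $|w_a|$ exceeds $p^\epsilon/\sqrt s$ with probability at most $2\exp(-p^{2\epsilon}/2)$. By Chernoff's bound, the two supports share more than $p^{2\epsilon}\max(1,s^2/p)$ coordinates with probability at most $\exp(-p^{2\epsilon})$. Hence, for large $p$,
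$$P(|\rho|>\rho_0)\le e^{-p^\epsilon},\qquad E(1-|\rho|)^{-2}\le E(1-|u_1|)^{-2}\le C. \tag{A.6}$$

*Hermite expansion.* Let $\{h_a\}$ be the orthonormal product Hermite basis on $\mathbb R^p$. For $h_a$ of degree $|a|=j$, put
$$c_a(v)=\frac{E[h_a({\bf x})H_j(v'{\bf x})]}{\sqrt{j!}},\qquad \zeta_j(Y)=\frac{E[H_j(t)\mid Y]}{\sqrt{j!}},\qquad \lambda_j=E\zeta_j^2 .$$
Then $E_v[h_a({\bf x})\mid Y]=c_a(v)\zeta_j(Y)$ and $\sum_{|a|=j}c_a(v)c_a(w)=\rho^j$. Also $\lambda_j\le1$, and $\lambda_1=\dots=\lambda_k=0$ by (2.3).

Let $\pi(G)>0$, and let $P_G$ be the average of $P_v$ over $v\in G$. By (A.6) and the Cauchy–Schwarz inequality,
$$\chi^2(P_G,P_0)=\sum_{j>k}\lambda_jE[\rho^j\mid v,w\in G]\le2\rho_0^{k+1}+C\pi(G)^{-2}e^{-p^\epsilon/2}. \tag{A.7}$$
To justify the equality, note that the series is finite, so the Hermite coefficients define a function $\ell\in L^2(P_0)$. The measures $\ell\cdot P_0$ and $P_G$ agree on products of a polynomial in ${\bf x}$ and a bounded function of $Y$. Both have all exponential moments in ${\bf x}$, so they coincide.

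*Proof of (1).* For a query $f$, put $q_0=E_0f$ and $\sigma_0^2=q_0(1-q_0)\ge\operatorname{Var}_0f$. Let $G$ be either of the two sets
$$\{v:\ \pm(E_vf-q_0)>\sigma_0/\sqrt{2n}\}.$$
If $\pi(G)>0$, then $\chi^2(P_G,P_0)\ge1/(2n)$ by the Cauchy–Schwarz inequality. So (A.7) gives $\pi(G)\le C\sqrt n\,e^{-p^\epsilon/4}$.

For $v$ outside both sets, $q=E_vf$ satisfies
$$|q-q_0|^2\le\frac{q(1-q)+|q-q_0|}{2n},$$
so $q_0$ is a valid answer. Let the oracle return $q_0$ whenever it is valid, and take $c=\epsilon/2$. By a union bound, with probability $1-o(1)$ the algorithm receives only the answers $E_0f$.

The output computed from those answers is independent of $v$. Since $E(u'v)^2=1/p$ for every unit vector $u$, its distance from $\delta_kv$ is at least $\delta_k-o(1)$ with probability $1-o(1)$. Some value of $v$ is at least as bad as the average.

*Proof of (2).* Mix $P_v^{\otimes n}$ over $\pi$, and put $D=\lfloor p^c\rfloor$. Expand $f$ in the products $\prod_ih_{a_i}({\bf x}_i)$. The Cauchy–Schwarz inequality gives
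$$\frac{(E_1f-E_0f)^2}{\operatorname{Var}_0f}\le E\sum_{1\le j_1+\dots+j_n\le D}\ \prod_i\lambda_{j_i}\rho^{j_i}\le(1+2\rho_0^{k+1})^n-1+(n+1)^De^{-p^\epsilon}.$$
Here $\lambda_0=1$, and we have split according to whether $|\rho|\le\rho_0$. The right side tends to zero. $\Box$

**Proof of Theorem 4.1** A translation of $e$ does not affect (2.3), so we assume $\mu_0=0$. Letting $\lambda\to0$ in C3 shows that every law in $\mathcal P$ has its mean in $[-\mu,\mu]$.

*Upper bounds.* Let $Y=\delta t+e$ satisfy (2.3). For a polynomial $q$ of degree at most $k$ with $Eq(t)=0$, we have $E[Yq(t)]=0$. Hence
$$\delta\,E[tq(t)]\le\mu\,E|q(t)| . \tag{A.8}$$
The choice $q(t)=t$ gives $\delta\le\sqrt{2/\pi}\,\mu$.

By the conditional Jensen inequality, $E[e^{-\lambda\delta t}\mid Y]\ge1$, so that $Ee^{\lambda e}\ge Ee^{\lambda Y}$. For $\lambda>0$, C3 then yields
$$\mu\lambda+\tfrac12\overline\sigma^2\lambda^2\ge-\mu\lambda+\tfrac12(\underline\sigma^2+\delta^2)\lambda^2 .$$
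Letting $\lambda\to\infty$ gives $\delta\le\tau$.

For large $k$, put $r=\lfloor k/2\rfloor$, $m=\lceil\sqrt r\rceil$ and $g=m^{-1/2}\sum_{j=r-m+1}^rH_j/\sqrt{j!}$. The three-term recurrence gives
$$Eg^2=1,\qquad E[tg^2]=\frac2m\sum_{j=r-m+2}^r\sqrt j\sim\sqrt{2k}.$$
Taking $q(t)=g(t)^2-g(-t)^2$ in (A.8), we obtain $\limsup\sqrt{2k}\,\delta_k\le\mu$.

*Lower bound.* Let $\mu,\tau>0$. Fix $\eta\in(0,1)$ and put
$$\kappa=\eta\mu,\qquad R=(1+\eta)\sqrt{2k},\qquad \delta=(\mu-\kappa)/R .$$
We show that $\delta$ is hidden to order $k$ for all large $k$. This gives the limit. By monotonicity it also gives $\delta_k>0$ for every $k$. The constants below do not depend on $k$.

It suffices to make the law of $e$ given $t$ a mixture of laws $N(m,v)$ with $|m|\le\mu$ and $0\le v\le\tau^2$, where $N(m,0)$ is a point mass. Adding an independent $N(0,\underline\sigma^2)$ variable then preserves (2.3) and gives an admissible law.

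For a signed measure $\omega$ on $\Omega=[-\kappa,\kappa]\times[0,\tau^2]$, put $\mathcal N\omega=\int N(m,v)\,d\omega(m,v)$. Say that a signed measure on $\mathbb R$ has *cost* at most $y$ if it equals $\mathcal N\omega$ for some $\omega$ of total variation $\|\omega\|\le y$.

When $|t|\le R$, every probability $\omega$ gives an allowed law $\mathcal N\omega$ for $Y$, because $|m-\delta t|\le\mu$. We use this freedom to cancel the contribution of $|t|>R$.

*Step 1: variance-uncertainty can imitate a shift.* Let $w$ be the infinite convolution of the uniform densities on $[0,b_l]$, $l\ge1$, where $b_l\propto l^{-3/2}$ and $\sum b_l=\tau^2/2$. It is smooth and supported in $[0,\tau^2/2]$. Differentiating each of its first $l$ factors once gives
$$\int|w^{(l)}|\le\prod_{i\le l}(2/b_i)=C^l(l!)^{3/2}.$$
Define
$$\Gamma_l=\frac1{2\kappa}\int_{-\kappa}^\kappa\!\int N(m,\theta)w^{(l)}(\theta)\,d\theta\,dm,\qquad \tilde\Gamma_l=\frac1{2\kappa}\int\{N(\kappa,\theta)-N(-\kappa,\theta)\}w^{(l)}(\theta)\,d\theta ,$$
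and let $\Gamma=\Gamma_0$, which is a probability measure. Integration by parts in $\theta$ shows that the Fourier transforms of $\Gamma_l$ and $\tilde\Gamma_l$ are $(\xi^2/2)^l\hat\Gamma(\xi)$ and $i\xi(\xi^2/2)^l\hat\Gamma(\xi)$. Expanding $e^{iz\xi}$ gives
$$N(z,0)*\Gamma=\sum_{l\ge0}(-2z^2)^l\Big\{\frac{\Gamma_l}{(2l)!}+\frac{z\,\tilde\Gamma_l}{(2l+1)!}\Big\}.$$
This is the series used for motion planning for the heat equation by Laroche, Martin and Rouchon (2000). The costs of its terms are summable, since $(l!)^{3/2}/(2l)!\le(l!)^{-1/2}$. Convolution with $N(0,v)$ only translates $\theta$ by $v$. Therefore
$$N(z,v)*\Gamma\ \text{ has cost at most }C\ \text{ for }|z|\le5\mu,\ 0\le v\le\tau^2/2. \tag{A.9}$$
The representing measure depends measurably on $(z,v)$.

*Step 2: the tails are cheap.* For a polynomial $q$ of degree at most $k$, put
$$\nu_q=\int_{|t|>R}q(t)\phi(t)\,\{N(\delta t,0)*\Gamma\}\,dt .$$
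We claim that for large $k$,
$$\nu_q\ \text{ has cost at most }\ Ce^{-ck}\int_{-R}^R|q|\phi . \tag{A.10}$$

Normalize $q$ so that $\int_{\mathbb R}|q|\phi=1$. We first prove a restricted-range inequality of the type of Mhaskar and Saff (1985). Expand $q\phi$ in the Hermite functions $\Psi_0,\dots,\Psi_k$, which are orthonormal in $L^2(\mathbb R)$. Since $|\Psi_j|\le1$, the coefficients have modulus at most one. Mehler's formula gives, for $\lambda>0$,
$$\sum_{j\ge0}e^{-2\lambda j}\Psi_j(t)^2=C_\lambda e^{-t^2\tanh\lambda}.$$
By the Cauchy–Schwarz inequality,
$$|q(t)|\phi(t)\le C_\lambda^{1/2}\sqrt{k+1}\,\exp\big(\lambda k-\tfrac12t^2\tanh\lambda\big).$$
Choose $\lambda$ so small that $(1+\eta)^2\tanh\lambda>\lambda$. Then
$$\int_{|t|>R}|q|\phi\le Ce^{-ck}. \tag{A.11}$$
In particular, $\int_{-R}^R|q|\phi\ge1/2$ for large $k$.

Put $R_1=4\sqrt{k+1}$. Then $R_1>R$ and $\delta(R_1+1)\le5\mu$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ for $|t|\le R_1$ and to $1$ for $|t|\ge R_1+1$. We take its first two derivatives bounded independently of $k$. By (A.9) and (A.11), the part of $\nu_q$ that comes from $(1-\chi)q\phi$ has cost at most $Ce^{-ck}$.

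For the remaining part, write $q=\sum_ja_jH_j$. Gaussian hypercontractivity, $\|q\|_4\le3^{k/2}\|q\|_2$, together with Hölder's inequality gives $\|q\|_2\le3^k\|q\|_1$, the norms being taken with respect to $\phi$. Thus $|a_j|\le3^k/\sqrt{j!}$.

Let $\phi_\theta$ be the $N(0,\theta)$ density, and put $u(\theta,t)=\sum_ja_j(-\partial_t)^j\phi_\theta(t)$. Then $u_\theta=u_{tt}/2$ and $u(1,\cdot)=q\phi$. On the complex circle of radius $|t|/4$ about $t$ we have $\operatorname{Re}z^2\ge t^2/2$. For $|t|\ge R_1$ and $j\le k+1$, Cauchy's estimate therefore gives
$$|\partial_t^j\phi_\theta(t)|\le j!\,(4/|t|)^j\,\theta^{-1/2}e^{-t^2/(4\theta)}\le\sqrt{j!}\;\theta^{-1/2}e^{-t^2/(4\theta)} .$$
Hence $\chi u(\theta,\cdot)\to0$ in $L^1$ as $\theta\to0$. Also $|u|+|u_t|\le Ck^{3/2}(3e^{-4})^k$ for $|t|\ge R_1$ and $0<\theta\le1$. Duhamel's formula for $\chi u$ reads
$$\chi q\phi=\int_0^1\phi_{1-\theta}*F(\theta,\cdot)\,d\theta,\qquad F=-\chi'u_t-\tfrac12\chi''u .$$
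Here $F$ is supported in $R_1\le|t|\le R_1+1$, and $\iint|F|\le Ce^{-ck}$. The part of $\nu_q$ that comes from $\chi q\phi$ is thus
$$\iint F(\theta,t)\,\{N(\delta t,\delta^2(1-\theta))*\Gamma\}\,dt\,d\theta .$$
For large $k$ we have $\delta^2\le\tau^2/2$, so (A.9) applies. This proves (A.10).

*Step 3: cancellation.* Give the polynomials of degree at most $k$ the norm $\int_{-R}^R|q|\phi$. By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $q_0,\dots,q_k$ of unit vectors and functions $g_0,\dots,g_k$ on $[-R,R]$ such that
$$|g_l|\le1,\qquad \int_{-R}^Rq_lg_{l'}\phi=1\{l=l'\}.$$
By (A.10), $\nu_{q_l}=\mathcal N\omega_l$ with $y:=\sum_l\|\omega_l\|\le1/2$ for large $k$. Comparing total masses gives $\omega_l(\Omega)=\int_{|t|>R}q_l\phi$.

Let $\Pi=y^{-1}\sum_l|\omega_l|$. For $|t|\le R$ put
$$\Pi_t=\Pi+\sum_lg_l(t)\{\omega_l(\Omega)\Pi-\omega_l\}.$$
This measure has mass one and is at least $(1-2y)\Pi\ge0$, so it is a probability.

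Let $Y$ given $t$ have the law $\mathcal N\Pi_t$ for $|t|\le R$, and the law $N(\delta t,0)*\Gamma$ for $|t|>R$. In both cases $e=Y-\delta t$ has an allowed law. For each $l$,
$$E[q_l(t);Y\in\cdot\,]=\Big(\int_{-R}^Rq_l\phi+\omega_l(\Omega)\Big)\mathcal N\Pi-\mathcal N\omega_l+\nu_{q_l}=E[q_l(t)]\,\mathcal N\Pi .$$
By linearity, the same identity holds for every polynomial of degree at most $k$. Taking $q=H_j$ gives (2.3). $\Box$
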